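\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\atanh}{atanh}
\newcommand{\tD}{\tilde{D}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Optimal symmetric Petz-R\'enyi uncertainty relation with quantum Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Salazar's uncertainty relation bounds the symmetric Petz-R\'enyi relative entropy of two states by a signal-to-noise ratio $s$ of an observable, and commuting states saturate it. We determine how much the bound increases when the observable does not commute with the average state, as measured by its normalized quantum Fisher information $c^2$. For finite-dimensional systems and every order $\alpha>0$, we obtain in closed form the best possible bound in terms of $s$ and $c$. It is strictly larger than Salazar's whenever $s,c>0$, and it changes form at $\alpha=2$. Qubits attain it for $\alpha\le2$, and four-level systems approach it for $\alpha>2$. One consequence is a refinement of Holevo's fidelity inequality that is an equality for all pairs of pure states. When the variances in the two states are positive and known separately, we strictly improve the optimal mean-variance bound for $\alpha<2$ and $c>0$, and we find the optimal mean-variance bound for $\alpha>2$.
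\end{abstract}
\maketitle

{\bf\emph{Introduction -}} Holevo's fidelity $F_H:=[\tr(\sqrt\rho\sqrt\sigma)]^2$ and the trace distance $T:=\frac12|\rho-\sigma|_1$ of two states obey \cite{Holevo1972}
\begin{equation}
\label{holevo}
F_H\le 1-T^2 .
\end{equation}
The quantity $-\ln F_H$ is the case $\alpha=1/2$ of the symmetric Petz-R\'enyi relative entropy
\begin{equation}
\tD_\alpha(\rho,\sigma):=\tfrac12\big[D_\alpha(\rho\|\sigma)+D_\alpha(\sigma\|\rho)\big],
\end{equation}
where $D_\alpha(\rho\|\sigma):=(\alpha-1)^{-1}\ln\tr(\rho^\alpha\sigma^{1-\alpha})$ \cite{Petz1986}. Throughout, dimensions are finite, powers are taken on the support, and expressions at $\alpha=1$ are read as limits. For $\alpha\ge1$, one has $\tD_\alpha=\infty$ unless the two supports coincide.

Salazar \cite{Salazar2024} obtained (\ref{holevo}) from an uncertainty relation. For a Hermitian operator $\htheta$, let $V_\varrho$ be its variance in a state $\varrho$, and set
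\begin{equation}
\label{defs}
a:=\langle\htheta\rangle_\rho-\langle\htheta\rangle_\sigma,\quad
\tau:=\frac{\rho+\sigma}{2},\quad
s:=\frac{|a|}{2\sqrt{V_\tau}},
\end{equation}
where $V_\tau=(V_\rho+V_\sigma)/2+a^2/4$. His relation reads
\begin{equation}
\label{old}
\tD_\alpha(\rho,\sigma)\ge B(\alpha,s):=\frac{\ln G_\alpha(s)}{\alpha-1},
\end{equation}
with
\begin{equation}
G_\alpha(s):=\frac{\cosh[(2\alpha-1)\atanh s]}{\cosh(\atanh s)} .
\end{equation}
It builds on a classical inequality of Nishiyama \cite{Nishiyama2022} and contains several thermodynamic uncertainty relations \cite{Hasegawa2019,Timpanaro2019,Proesmans2019,Salazar2024b}.

More is known when $V_\rho$ and $V_\sigma$ are given separately. For $\alpha\le2$, the classical R\'enyi divergence is smallest on the two-point distributions with the prescribed means and variances \cite{NishiyamaSason2020,Nishiyama2021}. Salazar extended this to Petz $f$-divergences with operator convex $f$ \cite{Salazar2025}, and later treated several observables through their symmetrized covariances \cite{Salazar2026}. For $\alpha>2$, operator convexity is lost and the two-point bound for $D_\alpha$ is false \cite{Nishiyama2021}. At order one, Chen has studied how commutators limit the joint readout of currents \cite{Chen2026}.

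The single-observable bounds above are saturated when $\rho$, $\sigma$ and $\htheta$ commute, and they can be loose otherwise. For instance, two pure states have $F_H=(1-T^2)^2$, below the limit set by (\ref{holevo}). We therefore ask by how much noncommutativity raises the right side of (\ref{old}). We measure it with the quantum Fisher information \cite{Braunstein1994}. For a state $\varrho=\sum_mt_m|m\rangle\langle m|$, this is
\begin{equation}
\label{qfi}
F_\varrho(\htheta):=2\sum_{t_m+t_n>0}\frac{(t_m-t_n)^2}{t_m+t_n}\,|\langle m|\htheta|n\rangle|^2,
\end{equation}
and it vanishes exactly when $[\varrho,\htheta]=0$. For Holevo's inequality, the answer takes the following form.

({\it Coherent Holevo inequality}) Let $\rho\ne\sigma$, $\hat\omega:=\sign(\rho-\sigma)$ and $C:=\frac12\sqrt{F_\tau(\hat\omega)}$. Then
\begin{equation}
\label{newholevo}
\sqrt{F_H}\le 1-\frac{T^2}{1+\sqrt{1-T^2-C^2}} .
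\end{equation}
This is (\ref{holevo}) when $C=0$. It is an equality for any two pure states, and for any two qubit states with the same spectrum. It follows from our main result.

{\bf\emph{Theorem 1:}} ({\it Coherent uncertainty relation}) {\it Let $\rho,\sigma$ be density matrices and let $\htheta$ be Hermitian with $a\neq0$. Define
\begin{equation}
c:=\sqrt{\frac{F_\tau(\htheta)}{4V_\tau}},\qquad r:=\sqrt{s^2+c^2}.
\end{equation}
Then $r\le1$ and, for every $\alpha>0$,
\begin{equation}
\label{main}
\tD_\alpha(\rho,\sigma)\ge\cB_\alpha(s,c),
\end{equation}
where, for $0<\alpha\le2$,
\begin{equation}
\label{low}
\cB_\alpha(s,c):=\frac{1}{\alpha-1}\ln\frac{c^2+s^2G_\alpha(r)}{c^2+s^2},
\end{equation}
and, for $\alpha\ge2$,
\begin{equation}
\label{high}
\cB_\alpha(s,c):=B\Big(\alpha,\frac{s}{\sqrt{1-c^2}}\Big).
\end{equation}
For all $s>0$ and $c\ge0$ with $s^2+c^2\le1$, the bound is the infimum of $\tD_\alpha$ over finite-dimensional triples $(\rho,\sigma,\htheta)$ with these values of $s$ and $c$. It is strictly increasing in $s$ and in $c$, and $\cB_\alpha(s,0)=B(\alpha,s)$.}

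Values at $r=1$ are limits and may be infinite. At $\alpha=2$, both (\ref{low}) and (\ref{high}) equal $\ln[1+4s^2/(1-r^2)]$.

We first outline the proof and exhibit the optimal states. We then discuss special cases and state a second theorem, which uses the two variances separately. The complete proofs are in the Appendix.

{\bf\emph{Formalism -}} Write $\rho=\sum_ip_i|p_i\rangle\langle p_i|$, $\sigma=\sum_jq_j|q_j\rangle\langle q_j|$ and $\delta:=(\rho-\sigma)/2$. For $|\lambda|<1$, let
\begin{equation}
\label{chi}
\chi(\lambda):=\frac12\sum_{ij}\frac{(p_i-q_j)^2\,|\langle p_i|q_j\rangle|^2}{(1+\lambda)p_i+(1-\lambda)q_j},
\end{equation}
omitting the terms with zero numerator. Exchanging $\rho$ and $\sigma$ sends $\lambda$ to $-\lambda$. For $0<\alpha<2$ there is a well-known representation \cite{Lesniewski1999,Salazar2025},
\begin{equation}
\label{rep}
D_\alpha(\rho\|\sigma)=\ell_\alpha\Big(\int_{-1}^1w_\alpha(\lambda)\chi(\lambda)\,d\lambda\Big),
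\end{equation}
with the positive weight
\begin{equation}
w_\alpha(\lambda):=\frac{\sin\pi(\alpha-1)}{\pi(\alpha-1)}\,(1-\lambda)^\alpha(1+\lambda)^{1-\alpha}
\end{equation}
and the increasing function $\ell_\alpha(z):=\ln[1+(\alpha-1)z]/(\alpha-1)$. If $\alpha<1$, we set $\ell_\alpha(z)=\infty$ for $z\ge1/(1-\alpha)$.

References \cite{NishiyamaSason2020,Salazar2025} estimate each $\chi(\lambda)$ with the Chapman-Robbins inequality \cite{Chapman1951}. In our notation, this gives $\chi\ge s^2/M$, where
\begin{equation}
\label{M}
M(\lambda):=1+\beta\lambda-s^2\lambda^2,\qquad\beta:=\frac{V_\rho-V_\sigma}{2V_\tau}.
\end{equation}
We add an anti-Hermitian part to the observable, a device borrowed from quantum estimation \cite{YuenLax1973}. Since $\rho$ acts on the left in (\ref{chi}) and $\sigma$ on the right, a commutator survives. The result (Lemma 2) is $\chi\ge s^2/N$, with
\begin{equation}
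\label{N}
N(\lambda):=M(\lambda)-c^2\,\frac{(\lambda+\eta)^2}{1+\gamma\lambda}.
\end{equation}
The numbers $\eta\in\mathbb R$ and $\gamma\in[-1,1]$ are expectation values defined in (\ref{etagamma}). Pairing $\lambda$ with $-\lambda$ eliminates $\beta$, $\eta$ and $\gamma$ at once:
\begin{equation}
\label{pair}
\tfrac12[N(\lambda)+N(-\lambda)]\le N_0(\lambda):=1-r^2\lambda^2 .
\end{equation}
For a positive function $n$ on $(-1,1)$, define
\begin{equation}
\label{L}
\cL_\alpha[n]:=\frac12\sum_\pm\ell_\alpha\Big(\int_{-1}^1\frac{s^2\,w_\alpha(\lambda)}{n(\pm\lambda)}\,d\lambda\Big).
\end{equation}
For $\alpha<2$, the proof of (\ref{main}) is then the chain
\begin{equation}
\label{chain}
\tD_\alpha(\rho,\sigma)\ge\cL_\alpha[N]\ge\cL_\alpha[N_0]=\cB_\alpha(s,c).
\end{equation}
For $\alpha\ge2$, we use only the endpoints $\lambda=\pm1$. They fix four moments of the likelihood ratio of the Nussbaum-Szko{\l}a distributions \cite{Nussbaum2009}. Markov's quadrature argument \cite{Karlin1966} then bounds the moment of order $\alpha$ (Lemma 4). Sharp bounds on the relative entropy under $\chi^2$ constraints are studied in \cite{Sason2026}.

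We now show that (\ref{main}) cannot be improved. Let $X,Z$ be Pauli matrices, and take
\begin{equation}
\label{qubit}
\rho,\sigma=\tfrac12(I+cZ\pm sX),\qquad\htheta=X .
\end{equation}
Here $V_\tau=1$, $a=2s$ and $F_\tau(\htheta)=4c^2$, so the parameters are the prescribed ones. Both states have eigenvalues $(1\pm r)/2$. The squared overlap of their eigenvectors is $c^2/r^2$ for equal eigenvalues and $s^2/r^2$ for different ones. Hence both traces in $\tD_\alpha$ equal $[c^2+s^2G_\alpha(r)]/r^2$, and (\ref{low}) is attained.

For $\alpha>2$ and $r<1$, it costs less to put the noncommutativity in a rarely occupied sector. On $\mathbb C^2\oplus\mathbb C^2$, take
\begin{equation}
\label{four}
\begin{split}
\rho,\sigma&=\frac{1-\epsilon}{2}(I\pm s_\epsilon Z)\oplus\frac{\epsilon}{2}(I+Z),\\
\htheta&=\sqrt{\frac{1-c^2}{1-\epsilon}}\,Z\oplus\frac{c}{\sqrt\epsilon}\,X,
\end{split}
\end{equation}
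where $s_\epsilon:=s/\sqrt{(1-\epsilon)(1-c^2)}$ is less than one for small $\epsilon>0$. Again $V_\tau=1$, $a=2s$ and $F_\tau(\htheta)=4c^2$. Both traces equal $\epsilon+(1-\epsilon)G_\alpha(s_\epsilon)$, so $\tD_\alpha$ tends to (\ref{high}) as $\epsilon\to0$. If $r=1$, the bound (\ref{high}) is infinite and (\ref{qubit}) attains it.

{\bf\emph{Discussion -}} At $\alpha=1$, Theorem 1 becomes
\begin{equation}
\label{one}
\tD_1(\rho,\sigma)\ge2s^2\,\frac{\atanh\sqrt{s^2+c^2}}{\sqrt{s^2+c^2}} .
\end{equation}
The case $c=0$ is the relative entropy uncertainty relation of \cite{Salazar2024b}. Up to a factor of two, the right side of (\ref{one}) occurs in \cite{Chen2026} as the entropy production of a spin-$1/2$ exchange. Here it is a lower bound in every finite dimension.

The qubits (\ref{qubit}) have $V_\rho=V_\sigma$, so for them the two-point bound of \cite{Nishiyama2021,Salazar2025} coincides with (\ref{old}). For $\alpha\ge1$ and fixed $s<1$, the gain over that value is unbounded as $r\to1$.

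One does not need to know $\tau$ to use the theorem. For any other Hermitian operator $\hat\phi$, the Cauchy-Schwarz inequality in (\ref{qfi}) gives the standard estimate
\begin{equation}
\label{robertson}
|\langle[\htheta,\hat\phi]\rangle_\tau|^2\le4c^2\,V_\tau(\htheta)\,V_\tau(\hat\phi).
\end{equation}
By monotonicity, $c$ may be replaced in (\ref{main}) by the resulting lower bound. This is the ratio of the two sides of Robertson's relation \cite{Robertson1929}, and it involves only expectation values in $\rho$ and $\sigma$.

For $\alpha\ge2$, inverting (\ref{high}) gives
\begin{equation}
\label{inverted}
\frac{V_\rho+V_\sigma-F_\tau(\htheta)/2}{a^2/2}\ge\frac{1}{[B^{-1}(\alpha,\tD_\alpha)]^2}-1,
\end{equation}
where $B^{-1}$ is the inverse in the second argument. This is the inverted form of (\ref{old}) with the Fisher information removed from the noise. It fails for every $\alpha<2$. Indeed, $1-r^2\lambda^2>1-c^2-s^2\lambda^2$ for $c>0$ and $|\lambda|<1$. Applying $\cL_\alpha$ to both sides shows that, for $r<1$, the attained value (\ref{low}) is smaller than the expression in (\ref{high}).

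We turn to the case where the two variances are known separately. For $x,y>0$, define $\nu>0$ by $\cosh\nu=(x+y+xy)/(2\sqrt{xy})$, and let
\begin{equation}
\label{b}
\begin{split}
\Phi_\alpha(x,y)&:=1+\sqrt{xy}\,\frac{\sinh(\alpha\nu)\sinh[(\alpha-1)\nu]}{\sinh^2\nu},\\
b_\alpha(x,y)&:=\frac{\ln\Phi_\alpha(x,y)}{2(\alpha-1)} .
\end{split}
\end{equation}
By Lemma 3, $b_\alpha(a^2/V_\sigma,a^2/V_\rho)$ is the value of $\tD_\alpha$ on the two-point distributions with the given means and variances. For $\alpha\le2$, it is the optimal mean-variance bound of \cite{Nishiyama2021,Salazar2025}.

For $\alpha>2$ we need a threshold. Put
\begin{equation}
g(\nu):=\alpha\coth(\alpha\nu)+(\alpha-1)\coth[(\alpha-1)\nu]-2\coth\nu .
\end{equation}
Let $\nu_*>0$ be the unique solution of $[1-g(\nu)^{-2}]\sinh^2\nu=x$ (Lemma 5), and set
\begin{equation}
\label{ystar}
y_*(x):=\frac{x}{[\cosh\nu_*+\sinh\nu_*/g(\nu_*)]^2}.
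\end{equation}
For $\alpha=2$, set $y_*:=0$. Finally, let $H_\varrho:=V_\varrho-F_\varrho(\htheta)/4$, a reduced variance studied by T\'oth \cite{Toth2017}.

{\bf\emph{Theorem 2:}} ({\it Separate variances}) {\it Let $a\ne0$ and $V_\rho,V_\sigma>0$.

(i) For $0<\alpha<2$,
\begin{equation}
\label{th2a}
\tD_\alpha\ge\cL_\alpha[N]\ge\max\Big\{\cB_\alpha(s,c),\,b_\alpha\Big(\frac{a^2}{V_\sigma},\frac{a^2}{V_\rho}\Big)\Big\}.
\end{equation}
If $c>0$, then $\cL_\alpha[N]$ exceeds the second entry by at least a positive amount that depends only on $\alpha,s,\beta,c$.

(ii) For $\alpha\ge2$, let $x:=a^2/V_\sigma$ and $y:=a^2/V_\rho$, with the states labeled so that $y\le x$. Then
\begin{equation}
\label{th2b}
\tD_\alpha\ge b_\alpha\big(x,\max\{y,y_*(x)\}\big),
\end{equation}
and the right side is the infimum over finite-dimensional triples with the given $a,V_\rho,V_\sigma$. If $H_\rho,H_\sigma>0$, both assertions also hold with $H$ in place of $V$.}

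Thus, for $\alpha>2$, raising $V_\rho$ beyond $a^2/y_*(x)$ no longer lowers the optimal bound, whereas (\ref{old}) tends to zero. As an example, take $\alpha=3$, $a=V_\sigma=1$ and $V_\rho=100$. Then (\ref{old}) gives about $0.029$, and $\tD_3\ge\tD_2\ge b_2$ gives about $0.352$. The exact infimum is about $0.641$, with $y_*\approx0.265$. The two-point distributions with these moments have $\tD_3\approx1.166$.

{\bf\emph{Conclusions -}} We found, for every order, the least symmetric Petz-R\'enyi relative entropy compatible with a given signal-to-noise ratio and a given normalized quantum Fisher information. The optimal states are qubits up to $\alpha=2$. Above that order, the infimum is approached by moving the noncommutativity to a sector of vanishing probability. The result sharpens Holevo's inequality and the relative entropy uncertainty relation. We did not determine the exact infimum for $\alpha<2$ when $c>0$ and two unequal variances are all prescribed. In that case, (\ref{th2a}) is only claimed as a lower bound.

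{\bf\emph{Appendix -}} Lemmas 1 and 2 give the orders below two, and Lemmas 3 and 4 supply what is needed for the remaining ones. Lemma 5 is used only for Theorem 2.

{\bf\emph{Lemma 1.}} Equation (\ref{rep}) holds for $0<\alpha<2$.

{\it Proof.} This is standard, and we verify the normalization. For $p,q>0$,
\begin{multline}
\label{scalar}
\frac{p^\alpha q^{1-\alpha}-\alpha p-(1-\alpha)q}{\alpha-1}\\
=\frac12\int_{-1}^1\frac{w_\alpha(\lambda)\,(p-q)^2}{(1+\lambda)p+(1-\lambda)q}\,d\lambda .
\end{multline}
Indeed, both sides and their first derivatives in $p$ vanish at $p=q$. With $\kappa=(1-\lambda)/(1+\lambda)$, the second derivative of the right side is the beta integral
\[
\frac{\sin\pi(\alpha-1)}{\pi(\alpha-1)}\int_0^\infty\frac{2q^2\kappa^\alpha\,d\kappa}{(p+\kappa q)^3}=\alpha p^{\alpha-2}q^{1-\alpha},
\]
which is the second derivative of the left side. Monotone convergence extends (\ref{scalar}) to $p=0$ or $q=0$, with the value $\infty$ allowed. Put $p=p_i$ and $q=q_j$, multiply by $|\langle p_i|q_j\rangle|^2$, sum, and apply $\ell_\alpha$. $\blacksquare$

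{\bf\emph{Definition 1.}} The numbers $s,c,\beta$ are unchanged by invertible real affine changes of $\htheta$. In this definition and in Lemma 2, we normalize $\htheta$ so that
\[
\tr(\tau\htheta)=0,\quad\tr(\tau\htheta^2)=1,\quad\tr(\delta\htheta)=s .
\]
Then $\tr(\delta\htheta^2)=\beta$. In an eigenbasis of $\tau$, with eigenvalues $t_m$, define the Hermitian operator $K$ by
\[
K_{mn}:=i\,\frac{t_m-t_n}{t_m+t_n}\,\htheta_{mn},
\]
with $K_{mn}:=0$ if $t_m+t_n=0$. Let $J:=i[\htheta,K]$. From (\ref{qfi}),
\begin{equation}
\label{KJ}
\begin{split}
\tr(\tau K^2)&=\sum_{mn}\frac{t_m+t_n}{2}|K_{mn}|^2=c^2,\\
\tr(\tau J)&=i\sum_{mn}(t_m-t_n)\htheta_{mn}K_{nm}=2c^2 .
\end{split}
\end{equation}
If $c>0$, set
\begin{equation}
\label{etagamma}
\gamma:=\frac{\tr(\delta K^2)}{c^2},\qquad\eta:=\frac{\tr(\delta J)}{2c^2}.
\end{equation}
Since $\tau\pm\delta\ge0$, we have $|\gamma|\le1$. If $c=0$, then $K=0$, and we set $\gamma=\eta=0$.

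{\bf\emph{Lemma 2.}} For $|\lambda|<1$, we have $N(\lambda)>0$ and $\chi(\lambda)\ge s^2/N(\lambda)$. Moreover, (\ref{pair}) holds and $r\le1$.

{\it Proof.} For real $k$, let $W:=\htheta-\lambda sI+ikK$. The real part of $\tr(\delta W)$ is $s$, and
\[
\tr(\delta W)=\frac12\sum_{ij}(p_i-q_j)\langle q_j|p_i\rangle\langle p_i|W|q_j\rangle .
\]
The Cauchy-Schwarz inequality with weights $[(1+\lambda)p_i+(1-\lambda)q_j]/2$ gives $s^2\le\chi(\lambda)E$, where
\[
E:=\frac{1+\lambda}{2}\tr(\rho WW^\dagger)+\frac{1-\lambda}{2}\tr(\sigma W^\dagger W).
\]
Put $S:=(\htheta-\lambda sI)^2+k^2K^2$. Then $WW^\dagger=S-kJ$ and $W^\dagger W=S+kJ$. By (\ref{KJ}) and (\ref{etagamma}),
\begin{align*}
E&=\tr[(\tau+\lambda\delta)S]-k\tr[(\delta+\lambda\tau)J]\\
&=M(\lambda)+c^2\big[k^2(1+\gamma\lambda)-2k(\lambda+\eta)\big].
\end{align*}
The choice $k=(\lambda+\eta)/(1+\gamma\lambda)$ gives $E=N(\lambda)$. As $s>0$ and $\chi(\lambda)$ is finite, the first two claims follow.

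Another application of Cauchy-Schwarz gives
\begin{equation}
\label{cs}
\frac{(\lambda+\eta)^2}{1+\gamma\lambda}+\frac{(\lambda-\eta)^2}{1-\gamma\lambda}\ge\frac{(2\lambda)^2}{2}=2\lambda^2 .
\end{equation}
Together with $M(\lambda)+M(-\lambda)=2-2s^2\lambda^2$, this proves (\ref{pair}). In particular, $1-r^2\lambda^2>0$ for all $|\lambda|<1$, so $r\le1$. $\blacksquare$

{\bf\emph{Definition 2.}} For $x,y>0$, let $l<u$ be the roots of
\begin{equation}
\label{quadratic}
z^2-(1+x+x/y)z+x/y=0 .
\end{equation}
They satisfy $0<l<1<u$, $ul=x/y$ and $(u-1)(1-l)=x$. The {\it two-point pair} associated with $(x,y)$ is
\[
Q:=\frac{(u-1,\;1-l)}{u-l},\qquad P:=(lQ_1,\;uQ_2).
\]
Its likelihood ratio $L:=P/Q$ takes the values $l$ and $u$. Exchanging $x$ and $y$ inverts the roots of (\ref{quadratic}), and so exchanges $P$ and $Q$ up to the order of the two points.

{\bf\emph{Lemma 3.}} The two-point pair has the following properties.

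(a) $\langle L\rangle_Q=1$, $\langle L^2\rangle_Q=1+x$ and $\langle L^{-1}\rangle_Q=1+y$. The variable $\xi:=(L-1)/x$ has mean $1$ and variance $1/y$ under $P$. It has mean $0$ and variance $1/x$ under $Q$.

(b) $\tD_\alpha(P,Q)=b_\alpha(x,y)$ for all $\alpha>0$.

(c) If $\alpha\ge2$ and $m:=2xy/(x+y)$, then
\[
b_\alpha(x,y)\ge b_\alpha(m,m)=B\big(\alpha,\sqrt{m/(4+m)}\big),
\]
and the right side is strictly increasing in $m$.

{\it Proof.} (a) The first moment is immediate. Averaging (\ref{quadratic}) at $z=L$, before and after division by $L$, gives the other two. The means of $\xi$ and its variance under $Q$ follow from these. Its variance under $P$ is $P_1P_2(u-l)^2/x^2=ul/x=1/y$.

(b) Write $u,l=e^{\mu\pm\nu}$ with $e^{2\mu}=x/y$. By (\ref{quadratic}), this $\nu$ is the one in (\ref{b}), and $2\cosh\nu-2\cosh\mu=\sqrt{xy}$. With $S_k:=\sinh(k\nu)$,
\begin{align*}
\langle L^\alpha\rangle_Q&=\frac{u^\alpha-l^\alpha-ul(u^{\alpha-1}-l^{\alpha-1})}{u-l}\\
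&=e^{(\alpha-1)\mu}\,\frac{S_\alpha-e^\mu S_{\alpha-1}}{S_1}.
\end{align*}
Exchanging $P$ and $Q$ replaces $\mu$ by $-\mu$. The product of the two expressions is
\[
\frac{S_\alpha^2+S_{\alpha-1}^2-2S_\alpha S_{\alpha-1}\cosh\mu}{S_1^2}.
\]
It equals $\Phi_\alpha(x,y)$, because $S_\alpha^2+S_{\alpha-1}^2-2S_\alpha S_{\alpha-1}\cosh\nu=S_1^2$.

(c) The definition of $\nu$ gives $\cosh\nu=\sqrt{xy}\,(2+m)/(2m)$. At fixed $m$, therefore, $\nu$ increases with $\sqrt{xy}$. The ratios $S_\alpha/S_1$ and $S_{\alpha-1}/S_1$ are nondecreasing in $\nu$, since $\alpha-1\ge1$. As $\sqrt{xy}\ge m$, we get $\Phi_\alpha(x,y)\ge\Phi_\alpha(m,m)$.

For $x=y=m$, the pair is $Q=(1+v,1-v)/2$ and $P=(1-v,1+v)/2$, with $v^2=m/(4+m)$. Its divergence is $B(\alpha,v)$. This is strictly increasing in $v$, because $\cosh(kz)/\cosh z$ is strictly increasing on $z>0$ when $k>1$. $\blacksquare$

{\bf\emph{Lemma 4.}} Let $\rho\ne\sigma$ have the same support. Then $\chi$ extends continuously to $[-1,1]$, with
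\begin{equation}
\label{ends}
\begin{split}
x'&:=4\chi(-1)=\tr[(\rho-\sigma)^2\sigma^{-1}]>0,\\
y'&:=4\chi(1)=\tr[(\rho-\sigma)^2\rho^{-1}]>0,
\end{split}
\end{equation}
and $\tD_\alpha(\rho,\sigma)\ge b_\alpha(x',y')$ for every $\alpha\ge2$.

{\it Proof.} Only pairs with $p_i,q_j>0$ contribute to (\ref{chi}), which gives (\ref{ends}). On these pairs, consider the probabilities $q_j|\langle p_i|q_j\rangle|^2$ and the variable $\Lambda_{ij}:=p_i/q_j$. Then $\langle\Lambda^k\rangle=\tr(\rho^k\sigma^{1-k})$ for every real $k$. For $k=-1,0,1,2$, these moments are $1+y'$, $1$, $1$ and $1+x'$. By Lemma 3(a), they agree with those of $L$ for the two-point pair associated with $(x',y')$.

Let $h$ be the polynomial of degree at most three that matches $z^{\alpha+1}$ and its first derivative at $l$ and $u$. For $z>0$, Hermite's remainder formula gives
\[
z^{\alpha+1}-h(z)=\binom{\alpha+1}{4}\zeta^{\alpha-3}(z-l)^2(z-u)^2
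\]
for some $\zeta>0$. The right side is nonnegative for $\alpha\ge2$. Since $h(z)/z$ is a linear combination of $z^{-1},1,z,z^2$,
\[
\langle\Lambda^\alpha\rangle\ge\langle h(\Lambda)/\Lambda\rangle=\langle h(L)/L\rangle_Q=\langle L^\alpha\rangle_Q .
\]
Thus $D_\alpha(\rho\|\sigma)\ge D_\alpha(P\|Q)$. Exchanging the states gives $D_\alpha(\sigma\|\rho)\ge D_\alpha(Q\|P)$, and Lemma 3(b) concludes the proof. $\blacksquare$

{\bf\emph{Proof of Theorem 1.}} Lemma 2 gives $r\le1$. Suppose first that $\alpha<2$. The first inequality in (\ref{chain}) follows from Lemmas 1 and 2. By (\ref{pair}),
\begin{equation}
\label{means}
\frac12\Big[\frac1{N(\lambda)}+\frac1{N(-\lambda)}\Big]\ge\frac{1}{\sqrt{N(\lambda)N(-\lambda)}}\ge\frac1{N_0(\lambda)} .
\end{equation}
Let $I_\pm$ be the two integrals in $\cL_\alpha[N]$, and let $I_0$ be the common value of those in $\cL_\alpha[N_0]$. If $\alpha\le1$, then $\ell_\alpha$ is convex and $(I_++I_-)/2\ge I_0$ by (\ref{means}). If $\alpha>1$, Cauchy-Schwarz and (\ref{means}) give
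\[
\sqrt{[1+(\alpha-1)I_+][1+(\alpha-1)I_-]}\ge1+(\alpha-1)I_0 .
\]
In both cases, $\cL_\alpha[N]\ge\ell_\alpha(I_0)=\cL_\alpha[N_0]$.

To evaluate $I_0$, apply Lemma 1 to the states $(I\pm rZ)/2$. For them, $\chi(\lambda)=r^2/N_0(\lambda)$ and $\tr(\rho^\alpha\sigma^{1-\alpha})=G_\alpha(r)$. Hence
\[
(\alpha-1)I_0=\frac{s^2}{r^2}\,[G_\alpha(r)-1],
\]
so $\ell_\alpha(I_0)$ equals (\ref{low}). The factor $s^2/[1-(s^2+c^2)\lambda^2]$ in $I_0$ shows that this bound is strictly increasing in $s$ and $c$.

Now let $\alpha\ge2$. We may assume that the supports coincide, since otherwise $\tD_\alpha=\infty$. Lemma 2 gives
\[
\frac1{\chi(\lambda)}+\frac1{\chi(-\lambda)}\le\frac{2(1-r^2\lambda^2)}{s^2}.
\]
Letting $\lambda\to1$, we find that $r<1$ and
\[
m':=\frac{2x'y'}{x'+y'}\ge\frac{4s^2}{1-r^2},\qquad\frac{m'}{4+m'}\ge\frac{s^2}{1-c^2}.
\]
Lemmas 4 and 3(c) now give (\ref{main}) with (\ref{high}), and Lemma 3(c) also gives its monotonicity.

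Both formulas reduce to $B(\alpha,s)$ at $c=0$. The states (\ref{qubit}) and (\ref{four}) show that the bound is the infimum. $\blacksquare$

This proof does not use (\ref{old}). The argument for (\ref{old}) in the arXiv version of \cite{Salazar2024} controls the arithmetic mean of the two traces, whereas $\tD_\alpha$ involves their geometric mean. That suffices for $\alpha\le1$, and the proof above supplies the case $\alpha>1$.

{\bf\emph{Corollary 1.}} For $\rho\ne\sigma$ and every $\alpha>0$,
\begin{equation}
\label{cor}
\tD_\alpha(\rho,\sigma)\ge\cB_\alpha(T,C).
\end{equation}
For $\alpha\le2$, equality holds for pairs of pure states and for qubit states with equal spectra. The case $\alpha=1/2$ is (\ref{newholevo}).

{\it Proof.} For $\htheta=\hat\omega$ we have $a=2T$ and $V_\tau\le1$. Hence $s\ge T$ and $c\ge C$, and (\ref{cor}) follows from Theorem 1 and monotonicity.

Two Bloch vectors of equal length have orthogonal sum and difference. Qubit states with equal spectra therefore take the form (\ref{qubit}) in a suitable basis, with $\hat\omega=X$, $T=s$ and $C=c$. Two pure states are such a pair on their span. Finally, $G_{1/2}(r)=\sqrt{1-r^2}$ gives (\ref{newholevo}). $\blacksquare$

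{\bf\emph{Lemma 5.}} For $\alpha\ge2$ and $0<y\le x$, the number $y_*(x)$ is well defined, and
\[
\min_{x'\ge x,\;y'\ge y}b_\alpha(x',y')=b_\alpha\big(x,\max\{y,y_*(x)\}\big).
\]

{\it Proof.} For $\alpha=2$, this follows from $\Phi_2=(1+x)(1+y)$. Let $\alpha>2$. Since $\sinh(k\nu)>k\sinh\nu$ for $k>1$,
\[
g'(\nu)=\frac{2}{\sinh^2\nu}-\frac{\alpha^2}{\sinh^2(\alpha\nu)}-\frac{(\alpha-1)^2}{\sinh^2[(\alpha-1)\nu]}>0 .
\]
So $g$ increases from $g(0^+)=0$ to $g(\infty)=2\alpha-3>1$.

Fix $x$, and write the second argument of $\Phi_\alpha$ as $xe^{-2t}/(1+x)$ with $t\in\mathbb R$. Then $\cosh\nu=\sqrt{1+x}\,\cosh t$, and
\[
\frac{d}{dt}\ln(\Phi_\alpha-1)=-1+\sign(t)\,g(\nu)\sqrt{1-\frac{x}{\sinh^2\nu}} .
\]
This is negative for $t\le0$. On $t>0$, it increases strictly from $-1$ to $2\alpha-4>0$. It therefore has a unique zero $t_*>0$, and the corresponding value of $\nu$ is the unique solution $\nu_*$ in (\ref{ystar}). At this zero,
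\[
\sqrt{1+x}\,e^{t_*}=\cosh\nu_*+\sinh\nu_*/g(\nu_*).
\]
Hence $\Phi_\alpha(x,\cdot)$ decreases on $(0,y_*(x)]$ and increases on $[y_*(x),\infty)$, with $y_*(x)<x$.

By symmetry, $\Phi_\alpha$ increases in either argument as long as that argument is at least the other one. Let $x'\ge x$ and $y'\ge y$. If $y'\le x$, lowering $x'$ to $x$ does not increase $\Phi_\alpha$. If $y'>x$, first lower the larger argument to the smaller one, and then lower both to $x$ using Lemma 3(c). In both cases,
\[
\Phi_\alpha(x',y')\ge\Phi_\alpha(x,\min\{y',x\}).
\]
Since $\min\{y',x\}\ge y$, it remains to minimize $\Phi_\alpha(x,\cdot)$ over $[y,\infty)$, which gives the claim. $\blacksquare$

{\bf\emph{Proof of Theorem 2.}} (i) In view of (\ref{chain}), only the comparison with $b_\alpha$ remains. Take the two-point pair associated with $(a^2/V_\sigma,a^2/V_\rho)$ and the observable $a\xi$. By Lemma 3(a), it has the same $s$ and $\beta$ as $(\rho,\sigma,\htheta)$.

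For this pair, write $\delta=(d,-d)$ and $\tau+\lambda\delta=(z,1-z)$. Then $\chi(\lambda)=d^2/[z(1-z)]$. The ratio $s^2/M(\lambda)=[\tr(\delta\htheta)]^2/V_{\tau+\lambda\delta}$ has the same value. Lemmas 1 and 3(b) thus give
\[
\cL_\alpha[M]=b_\alpha(a^2/V_\sigma,a^2/V_\rho)<\infty .
\]

Return to the original triple. Since $|\beta|\le1$, we have $0<N\le M\le2$, and so $1/N-1/M\ge(M-N)/4$. By (\ref{cs}), each integral in $\cL_\alpha[N]$ exceeds the corresponding one in $\cL_\alpha[M]$ by at least
\[
\frac{s^2c^2}{2}\int_0^1\lambda^2\min\{w_\alpha(\lambda),w_\alpha(-\lambda)\}\,d\lambda .
\]
The function $\ell_\alpha$ is strictly increasing where it is finite, so (i) follows.

(ii) We may again assume equal supports. In an eigenbasis of $\sigma$, with $\htheta_0:=\htheta-\langle\htheta\rangle_\sigma I$, Eqs.~(\ref{qfi}) and (\ref{ends}) give
\begin{align*}
H_\sigma&=\sum_{q_m,q_n>0}\frac{2q_mq_n}{q_m+q_n}\,|(\htheta_0)_{mn}|^2,\\
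x'&=\sum_{q_m,q_n>0}\frac{q_m+q_n}{2q_mq_n}\,|(\rho-\sigma)_{mn}|^2 .
\end{align*}
Since $a=\tr[(\rho-\sigma)\htheta_0]$, Cauchy-Schwarz yields $a^2\le x'H_\sigma\le x'V_\sigma$. In the same way, $a^2\le y'H_\rho\le y'V_\rho$. So $x'\ge x$ and $y'\ge y$, whether $x,y$ are defined with $V$ or with $H$. Lemmas 4 and 5 give (\ref{th2b}).

For optimality we use commuting operators, for which $H=V$. Choose any $x_1>x$ and $y_1>y$. Take the two-point pair associated with $(x_1,y_1)$ and its variable $\xi$. Put
\[
v_P:=1/y-1/y_1>0,\qquad v_Q:=1/x-1/x_1>0 .
\]
Adjoin an independent variable $\zeta$ with values $0$ and $\pm\epsilon^{-1/2}$. Each nonzero value has probability $\epsilon v_P/2$ in the first state and $\epsilon v_Q/2$ in the second. By Lemma 3(a), the observable $a(\xi+\zeta)$ has mean difference $a$ and variances $a^2/y$ and $a^2/x$, as prescribed.

Now $\tD_\alpha$ is additive on product states, and the contribution of $\zeta$ is $O(\epsilon)$. So $\tD_\alpha\to b_\alpha(x_1,y_1)$ as $\epsilon\to0$. Letting $(x_1,y_1)$ tend to $(x,\max\{y,y_*(x)\})$ completes the proof. $\blacksquare$

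\end{document}
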